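# Collaborative Scoring with Selfish Participants and a Trusted Chair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *collaborative scoring*, $n$ players each evaluate a few of $n$ objects and use one another's evaluations to predict their own opinions of the rest. Known protocols, including those that tolerate malicious players, depend on altruists who carry out their assignments. We show that altruists can be dispensed with when the players communicate only through a trusted chair. The chair cannot pay anyone, cannot evaluate anything, and knows nothing about the preferences.

We assume that an evaluation costs at least as much as a wrong prediction, and that beliefs are *neutral*: they are unchanged by renaming objects or by swapping "like" and "dislike" on any object. In our protocol, every best response does one of two things. Either it completes the whole assignment and reports it exactly (up to a harmless global inversion), or it does none of it and learns almost nothing.

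For every preference matrix, randomly relabeled, the protocol has an exact Nash equilibrium in which a player with evaluation cost $c$ has expected loss $O(D+cB\log^9 n)$. Here $D$ is the distance within which the player has $n/B$ selfish peers whose costs are not prohibitive. Any number of other players may be dishonest. In the worst case this loss is optimal up to the polylogarithmic factor, even for obedient players.

**Keywords:** collaborative filtering, mechanism design without money, fault tolerance, randomized algorithms

## 1. INTRODUCTION

A program committee has more submissions than any member can read, yet each member wants her own opinion of all of them. If her taste is shared by a $1/B$ fraction of the committee, then about $B$ reviews per person should suffice. Collaborative scoring protocols [3, 6, 12] come close to this without knowing in advance who agrees with whom.

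Gilbert, Guerraoui, Malakouti Rad and Zadimoghaddam [12] observed that a busy reviewer may invent her scores, and they gave a protocol that withstands $n/(3B)$ dishonest players. But every reviewer is busy. If the predictions are just as good when one reviewer shirks, then each reviewer should shirk.

**Selfish players.**

We ask whether collaborative scoring is possible when nobody works for the sake of others. There is no money, so the only available reward is the prediction itself. There is also no ground truth, and a review that disagrees with all others may be sincere.

Two further obstacles are particular to this problem. Accurate protocols direct work toward disputed objects, which is where a guess is hardest to detect. Moreover, a player with no like-minded peers cannot be rewarded at all. Such players may form a majority, and the protocol must survive whatever they submit.

**Our results.**

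We replace the usual bulletin board by a trusted *chair* with a private channel to each player. Player $p$ pays $c_p\ge1$ per evaluation and $1$ per wrong prediction. The chair gives each player one reading list of $q=O(B\log^9n)$ objects. A player is *diligent* if it evaluates its whole list and reports either its true opinions or their exact complement. It is *idle* if it evaluates none of the list before reporting. Our protocol has the following properties.

- *Accuracy* (Theorem 10). A player that follows the protocol, and has $n/B$ diligent players within distance $D$, makes $O(q)$ evaluations and $O(D+q)$ expected errors. This holds for every preference matrix, even if all remaining players collude.

- *No profitable cheating* (Theorem 13). Suppose that players communicate only with the chair. Under any neutral belief about the preferences and the behavior of others, every best response is diligent or idle. An idle player does essentially no better than guessing.

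- *Participation* (Corollary 14). Under the same assumptions, every best response is diligent once $p$ gives probability $25c_pq/n$ to having $n/B$ diligent players within distance $\delta n$. Here $\delta>0$ is an absolute constant.

- *Near-optimal equilibria* (Theorem 15). Under the same assumptions, every preference matrix, randomly relabeled, admits an exact equilibrium in which each selfish player has expected loss $O(D_p+c_pq)$. Here $D_p$ is the distance to its $n/B$ closest selfish players of cost at most $n/(25q)$.

By contrast, if every result is posted on a bulletin board and the number of rounds is bounded, the equilibrium loss is $n/2$ even for identical players (Claim 3).

These guarantees have a price. Our error bound holds in expectation and has an additive term, which is dominated by the cost of the evaluations. The chair's computation takes quasi-polynomial time. The good equilibrium is not unique, and this is unavoidable: in any protocol, evaluating is pointless if nobody else supplies information.

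Our approach is to split the players into two panels, each of which produces predictions for the other. A few random *audit objects* are hidden in each reading list. The chair releases a player's prediction with a probability that depends on how well the report matches it on those objects. We choose this probability so that a flawed report earns less information than a lottery between an accurate report and nothing. Partial effort then loses to a mixture of full effort and no effort, whatever the prediction is worth.

**Roadmap.**

Sections 2 and 3 give the model and the benchmark. Section 4 covers earlier work, and Section 5 collects the tools we need. Section 6 presents the protocol and proves its accuracy. Section 7 analyzes incentives, and Section 8 lists open questions.

## 2. BASIC MODEL

There are $n$ players and a set $\Lambda$ of $n$ objects. Player $p$ has a preference vector $v(p)\in\{0,1\}^\Lambda$, and learns $v(p)_o$ by *probing* object $o$. Probes are private. We write $|x-y|_A$ for the Hamming distance on $A\subseteq\Lambda$, omitting $A$ when $A=\Lambda$. Throughout, $n$ is sufficiently large and $B$ is an integer with $1\le B\le n/\log^{10}n$. "With high probability" means with probability $1-O(n^{-3})$.

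Each player ends by outputting a vector $w(p)$. Its *loss* is
$$c_p\cdot(\text{number of probes})+|w(p)-v(p)|,\qquad c_p\ge 1.$$
A *selfish* player minimizes its expected loss. It may probe any object at any time (without loss of generality, at most once), send any answers, and output any vector. A *dishonest* player may know the whole preference matrix and behave arbitrarily. The set of dishonest players is fixed before the execution.

The chair follows the protocol and has private coins. It knows only $n$ and $B$, and it cannot probe.

An *environment* for $p$ consists of a preference matrix and strategies for all other players. Player $p$ communicates only with the chair. The environment is *sealed* if the same is true of everyone else, although the others may still share coins and plans beforehand. Section 6 allows all environments, and Section 7 considers sealed ones.

A player who already knows its preferences has no reason to probe, so we must formalize what it means for them to be unknown. A *relabeling* permutes the names of the objects and swaps $0$ and $1$ on some subset of them. It acts on an environment by transforming the matrix and the strategies together.

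**Definition 1.** *A belief is a distribution over sealed environments. It is* neutral *if it is invariant under every relabeling.*

A neutral belief can encode arbitrary knowledge of how far apart the players are, who lies, and how. It excludes advance information about particular objects.

This also covers worst-case reasoning. Suppose that a player minimizes its maximum loss over a family of sealed environments that is closed under relabeling. By the minimax theorem, it is playing a best response to a least favorable belief. Our protocol treats all labelings alike, so averaging that belief over relabelings gives a least favorable belief that is neutral.

## 3. SELFISH COLLABORATIVE SCORING

For a set $K$ of players, let $D_p(K)$ be the least $D$ such that at least $n/B$ players of $K\cup\{p\}$ are within distance $D$ of $v(p)$. If there is no such $D$, set $D_p(K)=n$. This is within a factor of two of the diameter benchmark in [3, 12], restricted to $K\cup\{p\}$.

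Our target is a loss of about $D_p+c_pB$. A variation on [12, Claim 2] shows that one cannot do better in the worst case.

**Claim 2.** *Let $B$ divide $n$, let $D\le n$, and let all costs equal $c$. There is a relabeling-invariant distribution of matrices in which every player has $n/B$ players within distance $D$, and every protocol has average expected loss $\Omega(D+\min\{cB,n\})$, even if all players obey it.*

*Proof.* Form $B$ groups of $n/B$ players. On $D$ randomly chosen objects, all preferences are independent fair bits. On every other object, each group shares one independent fair bit.

An object of the first kind costs each player at least $1/2$ in expectation. An object of the second kind costs each group at least $\min\{c,n/(2B)\}$, since either a member probes it or all members guess. The average loss is therefore at least $D/2+(n-D)\min\{cB/n,1/2\}$. ∎

In the bulletin-board model, players publish all their results. Selfish players achieve nothing with such protocols.

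**Claim 3.** *Consider a protocol with a bounded number of rounds, in each of which every player makes at most one probe and immediately posts the result. Suppose that all players share one uniformly random vector. If the protocol is a Nash equilibrium, then nobody probes, and every expected loss is $n/2$.*

*Proof.* Otherwise, consider the last round in which some player $p$ probes with positive probability, say $\beta$. Under the protocol, $p$ errs in expectation on at least half of the objects that nobody probes. Let $p$ skip its probe in this round, copy all results posted up to and including this round, and guess the rest. It saves $c_p\beta$ and adds at most $\beta/2$ expected errors, a contradiction. ∎

## 4. RELATED WORK

The probing model is due to Awerbuch et al. [6], who treat groups with identical preferences. Alon et al. [3] handle similar preferences, and Nisgav and Patt-Shamir [18] reduce the number of probes. Gilbert et al. [12] introduce dishonest players. A dishonest majority has been tolerated when the honest players read one common array [5], and in crowdsourcing with a few verified labels [15, 19]. In all of this work, the reliable players follow instructions unconditionally.

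Peer prediction [9, 16] elicits unverifiable opinions by paying for agreement. Gao et al. [11] compare it with spot checks against trusted evaluations. Our audits are spot checks, but they use neither payments nor trusted evaluations.

The closest work on incentives is by Chen, Zhu and Kandasamy [7]. Their agents sample one Gaussian at a cost, and a mediator corrupts the data returned to an agent according to how far its submission is from the others. We take from them the idea of paying with information, and our worst-case reading of neutrality parallels their use of maximum risk. Clinton et al. [8] extend the approach to general data distributions. Both papers assume that all agents sample the same distribution, and both show that truthfulness is optimal, exactly or approximately, when everyone else is truthful. Here preferences are personal, the useful peers are unknown, and most players may lie. To our knowledge, no published protocol for collaborative scoring has a near-optimal equilibrium.

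Systems with both rational and Byzantine players were studied by Aiyer et al. [2]. Several of our devices also have known sources. Splitting the players so that nobody influences its own outcome is used in impartial selection [4]. Recursive halving and random partitions of the objects appear in [3, 6]. Enumerating small samples to find a cluster center goes back to [14], and comparing signals by simulating one from another is due to Blackwell [10].

## 5. BACKGROUND

### 5.1 Sampling

**Theorem 4** (see [13]). *Let $X$ be the sum of $k$ values drawn uniformly, with or without replacement, from a finite list of reals, and let $\mu=\mathbb E X$.*

1. *$\mathbb E e^{X}$ is no larger without replacement than with replacement.*
2. *If the values lie in $[0,1]$, then $\Pr[|X-\mu|\ge a]\le 2e^{-2a^2/k}$.*
3. *If the values lie in $[0,1]$, $0<\gamma\le1$ and $\lambda>0$, then $\Pr[|X-\mu|>\gamma\mu+\lambda/\gamma]\le2e^{-\lambda}$.*

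Part 3 follows from Bernstein's bound $2\exp(-a^2/(2\mu+2a/3))$, which holds without replacement by part 1.

### 5.2 Choosing a Candidate

Let $L=\lceil\log_2n\rceil$ and $T=10^5L$. The procedure RSelect of [3] takes candidate vectors and a set $O$ of objects. For each pair of candidates that differ on $O$, it asks $p$ about $T$ independent uniform objects of $O$ on which they differ. A candidate is eliminated if at least $2/3$ of these answers favor its rival. The procedure returns a survivor, or any candidate if there is none.

**Lemma 5** (after [3]). *Given at most $L$ candidates and truthful answers, with high probability RSelect returns a vector whose distance from $v(p)$ on $O$ is at most three times that of the best candidate.*

*Proof.* By Theorem 4, all sampled fractions are accurate to within $1/12$. The best candidate is right on at least half of every difference set involving it, so it survives. Against a candidate more than three times as far away, it is right on more than $3/4$ of the difference set, so that candidate is eliminated. ∎

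## 6. BASIC PROTOCOL

### 6.1 Preliminaries

We use the following parameters, which we have not tried to optimize:
$$\varepsilon=\frac1{20L},\qquad t=1600L^3,\qquad \lambda=3tL,\qquad N=32Bt,$$
$$r=3600L^2\lambda,\qquad s=8Nr,\qquad \eta=\frac{r}{30s},\qquad q=s+T.$$
Thus $q=\Theta(B\log^9n)=o(n)$.

The chair first draws a secret uniform relabeling. It translates all messages through this relabeling and does all its work, including breaking ties, in its own labels.

There are two *panels*, each consisting of $M=\lfloor n/(8Bt)\rfloor$ *committees*. Each player is seated independently on a uniformly random committee. To *consult* a panel on a set $Q$ of at most $s$ objects, the chair uses the panel's next committee as follows.

1. It pads $Q$ to exactly $s$ objects. Independently for each member $p$, it adds $T$ distinct *audit objects*, drawn uniformly from the remaining objects.
2. It sends $p$ the resulting *reading list* $W_p$ of $q$ objects, as an unordered set. The player returns a *report* in $\{0,1\}^{W_p}$. Missing answers are set to $0$.
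3. Each of the first $N/2$ reports yields two *ballots*: its restriction to $Q$, and the complement of that restriction. Zero vectors are added to make exactly $N$ ballots.

The $j$th committee of each panel is consulted in round $j$, on an arbitrary set if it is no longer needed. Hence every player receives exactly one list, and timing reveals at most its seat. We let $p$ know its seat. All bounds for $p$ below hold for each fixed seat.

### 6.2 Overview

Figure 1 gives the protocol. Each panel conducts a *survey* in phases. In phase $i$, Shortlist produces approximate descriptions of the preferences on a set $U_i$, with additive error $\eta|U_i|$. Sieve then settles at least half of $U_i$, which halves the additive error in the next phase. A private *interview* matches each player to a prediction from the other panel's survey. Finally, the audit decides whether the player receives that prediction.

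```
algorithm ChairedScoring
 1. For each panel, set U_0 = all objects. For i = 0, 1, ...:
    (a) H_i = Shortlist(U_i).
    (b) If |U_i| <= s, stop. Otherwise U_{i+1} = Sieve(U_i).
 2. After round M, interview each player p, using only the survey
    of the other panel, to obtain a prediction u_p.
 3. Let d be the number of audit objects on which p's report differs
    from u_p. With probability f(d), send p the number d and the
    entries of u_p outside W_p. Otherwise send "withheld".
```
**Figure 1: The chair's protocol.** The function $f$ is defined in Section 6.6.

For the analysis, fix a player $p$ and an environment. Let $K$ be a set of players that are always diligent, and let $D=D_p(K)$. Let $S$ consist of the players of $K\setminus\{p\}$ within distance $D$ of $v(p)$. We may assume $D<n$, since otherwise our error bounds are trivial. Then $|S|\ge n/B-1\ge n/(2B)$. Define
$$F_A(h)=\frac1{|S|}\sum_{p'\in S}|h-v(p')|_A .$$
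We have $F_\Lambda(v(p))\le D$ and $|h-h'|_A\le F_A(h)+F_A(h')$.

**Lemma 6.** *With high probability, every committee has at most $N/2$ members and contains $t$ members of $S$, called its* witnesses, *with the following property. For every object, the fraction of witnesses who like it is within $\varepsilon$ of the fraction of $S$ who like it.*

*Proof.* Apart from $p$, a committee has at most $8Bt$ members in expectation, and at least $2t$ members of $S$ in expectation. Chernoff bounds give the two size claims. Choose the witnesses uniformly among the committee's members in $S$. They form a uniform $t$-subset of $S$, so each object fails with probability at most $2e^{-2t\varepsilon^2}=2e^{-8L}$. Take a union bound over objects and committees. ∎

This event depends only on the seating and the choice of witnesses, and we assume it from now on. The witnesses' true preferences then appear among the ballots in every consultation.

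### 6.3 Step 1: Building a Shortlist

Shortlist$(A)$ returns one vector on $A$ for each $t$-tuple of ballots, and hence at most $N^t\le e^{tL}$ vectors.

- If $|A|\le s$, consult on $A$. For each tuple, return its coordinatewise majority.
- Otherwise, split $A$ into two nearly equal halves and recursively compute their shortlists $H'$ and $H''$. Then draw $s$ independent uniform objects of $A$ and consult on them. For each tuple, return a vector in $H'\times H''$ with the fewest total disagreements with that tuple on the sample.

**Lemma 7.** *With high probability, in every phase some $h\in H_i$ satisfies $|h-v(p)|_{U_i}\le3D+\eta|U_i|$.*

*Proof.* In each call, let $h_A$ be the vector returned for the tuple of witnesses. In a recursive call, let $h^*$ be the concatenation of the corresponding vectors from the two halves.

For $h\in H'\times H''$, let $X$ be the set on which $h$ and $h^*$ differ. Let $G$ be the sum, over $o\in X$, of the fraction of witnesses who disagree with $h$ on $o$. The same sum for $h^*$ is $G^*=|X|-G$.

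All these quantities are fixed before the sample is drawn. Put $a=\lambda|A|/(\varepsilon s)$. By Theorem 4(3), the rescaled sample estimates $G$ within $\varepsilon G+a$ and $G^*$ within $\varepsilon G^*+a$. This holds for all $h$ simultaneously, except with probability $4e^{2tL-\lambda}=4e^{-tL}$.

For $h=h_A$, the estimate of $G$ is at most that of $G^*$, so $G-G^*\le\varepsilon|X|+2a$. Replacing the witnesses by all of $S$ changes this difference by at most $2\varepsilon|X|$. Therefore
$$F_A(h_A)-F_A(h^*)\le3\varepsilon|X|+2a\le3\varepsilon\big(F_A(h_A)+F_A(h^*)\big)+2a,$$
which gives $F_A(h_A)\le(1+7\varepsilon)F_A(h^*)+3a$. In a base call, the same argument applies with $h^*=v(p)$ and $a=0$.

The recursion has at most $L$ levels, and the sets on each level are disjoint. For $U=U_i$ we obtain
$$F_U(h_U)\le(1+7\varepsilon)^L\Big(D+\frac{3L\lambda|U|}{\varepsilon s}\Big)\le2D+\eta|U|.$$
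Adding $F_U(v(p))\le D$ completes the proof. ∎

### 6.4 Step 2: Sieving the Objects

Sieve$(U)$ partitions $U$ uniformly at random into $\lceil|U|/s\rceil$ blocks of nearly equal size, and consults on each block. Within a block, it joins two ballots by an edge if their distance is at most $2r$. An object is *contested* if two ballots in the same connected component differ on it. Sieve returns the set of contested objects.

**Lemma 8.** *In every execution, $|U_{i+1}|\le|U_i|/2$. A survey has at most $L$ phases and needs at most $M$ committees.*

*Proof.* Fix a spanning forest of the graph of a block. Every contested object distinguishes the endpoints of some forest edge, so the block has at most $2rN=s/4$ contested objects. There are at most $2|U_i|/s$ blocks. This proves the halving and the bound on the number of phases.

A phase other than the last uses at most $4|U_i|/s$ committees for Shortlist and $2|U_i|/s$ for Sieve. The last phase uses one. The total is at most $12n/s+1\le M$. ∎

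### 6.5 Step 3: The Interview

The chair now uses the survey of the panel that does not contain $p$.

1. For each phase $i$, it asks $p$ about $s/L$ independent uniform objects of $U_i\setminus W_p$, or none if this set is empty. It picks $h_i\in H_i$ with the fewest disagreements with the answers.
2. For each phase except the last, it defines a vector $z_i$ on $U_i\setminus U_{i+1}$. In each block of the sieve, $z_i$ copies the ballot nearest to $h_i$.
3. For each phase $j$, it forms the candidate $(z_0,\dots,z_{j-1},h_j)\in\{0,1\}^\Lambda$. It chooses $u_p$ among these candidates by running RSelect on $\Lambda\setminus W_p$.

The interview has at most $s+L^2T\le2s$ questions.

**Lemma 9.** *If $p$ answers the interview truthfully, then with high probability $|u_p-v(p)|\le45D+16q$. This remains true if $W_p$ is replaced by any set of at most $q$ objects determined before the interview.*

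*Proof.* Apply Theorem 4(3) with $\gamma=1/2$ to all vectors of $H_i$. On $U_i\setminus W_p$, the error of $h_i$ is at most three times the best error in $H_i$, plus $8\lambda L|U_i|/s\le\eta|U_i|$. By Lemma 7,
$$|h_i-v(p)|_{U_i}\le9D+q+4\eta|U_i|.\tag{1}$$

The sieve's partition is drawn after $H_i$ is fixed. By Theorem 4(3) with $\gamma=1$, with high probability every block $A$ and every $h\in H_i\cup\{v(p'):p'\in S\}$ satisfy
$$|h-v(p)|_A\le2s\,\frac{|h-v(p)|_{U_i}}{|U_i|}+\lambda.\tag{2}$$

Let $j$ be the first phase with $\eta|U_j|\le D+q$. The last phase qualifies, so $j$ exists. Consider a phase $i<j$. Then $D\le\eta|U_i|$, and (1) is at most $13\eta|U_i|$. By (2), in each block $h_i$ is within $28\eta s+2\lambda\le r$ of every witness.

The ballot nearest to $h_i$ is therefore within $2r$ of every witness, and lies in the same component as all of them. On an uncontested object, $z_i$ thus agrees with all the witnesses, and hence with a $1-\varepsilon$ fraction of $S$. Each object on which $z_i$ differs from $v(p)$ contributes at least $1/2$ to $F_\Lambda(v(p))$. The domains of $z_0,\dots,z_{j-1}$ are disjoint, so these vectors contain at most $2D$ errors in total.

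By (1), $h_j$ has at most $13D+5q$ errors. Candidate $j$ therefore has at most $15D+5q$ errors. Lemma 5 loses a factor of three, and $W_p$ contributes at most $q$ further errors. ∎

### 6.6 Step 4: Releasing the Prediction

Define
$$\varphi(y)=\max\Big\{\frac{48y}{T},\;y-\frac T{20}\Big\},\qquad f(d)=e^{-\varphi(\min\{d,\,T-d\})}.$$
The shallow part of $\varphi$ puts a price on every wrong answer, and the steep part shuts out players who guess. For all $d$,
$$1-f(d)\le48d/T.\tag{3}$$
Indeed, $\varphi(d)=48d/T$ for $d\le T/20$, and for larger $d$ the right side of (3) exceeds $1$.

The *recommended strategy* is to probe and truthfully answer everything that is asked. If a prediction arrives, the player checks it on $T$ independent uniform objects outside $W_p$, and adopts it if at most a third of these disagree. If no prediction is adopted, it guesses at random outside $W_p$.

### 6.7 Concluding Claims

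**Theorem 10.** *There is an absolute constant $C_0$ such that the following holds in every environment. A player $p$ using the recommended strategy makes at most $4q$ probes. Its expected number of errors is at most*
$$\min\{\,n/2+1,\;C_0(D_p(K)+q)\,\},$$
*where $K$ is any set of players that are always diligent.*

*Proof.* The number of probes is at most $q+2s+T\le4q$. With high probability, the final check rejects a prediction that is wrong on more than half of $\Lambda\setminus W_p$. This gives the bound $n/2+1$.

For the second bound we may therefore assume $45D+16q\le(n-q)/4$. By Lemma 9, with high probability $u_p$ has $O(D+q)$ errors and would pass the final check. It remains to bound the probability that $u_p$ is withheld.

Fix one audit object $o$ of $p$, and let $W^-=W_p\setminus\{o\}$. Given the surveys and $W^-$, the object $o$ is uniform outside $W^-$. This is because no other player sees $p$'s list and audit answers never enter a ballot.

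Let $u^-$ be the result of an interview that avoids $W^-$ instead of $W_p$. Couple the two interviews by rejection sampling. They coincide unless the interview for $u^-$ asks about $o$. Applying Lemma 9 to $u^-$ gives
$$\Pr[(u_p)_o\ne v(p)_o]\le\frac{2s+\mathbb E|u^--v(p)|}{n-q}=O\Big(\frac{D+q}{n}\Big).$$
Thus $\mathbb E[d/T]=O((D+q)/n)$. By (3), withholding adds $O(D+q)$ expected errors. ∎

## 7. SELFISH PLAYERS

Fix a player $p$, its seat, and a neutral belief, and write $c=c_p$. We may assume $c\le n$. A player with a larger cost never probes in a best response, and lower bounds on loss persist when the cost increases. All losses are then at most $2n^2$. Let $\mathrm{OPT}$ be the least expected loss that $p$ can achieve.

### 7.1 What a Player Knows

Let $\omega$ consist of the environment written in the chair's labels, the other players' coins, and the chair's coins. We exclude from $\omega$ the secret relabeling and the coin that decides $p$'s release. By neutrality, the relabeling is uniform and independent of $\omega$.

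In the chair's labels, $\omega$ determines $W_p$ and its audit objects. It also determines the other panel's survey: the environment is sealed, so nobody on that panel is affected by $p$'s report.

A *view* $\xi$ is the history of $p$ up to and including its report. We consider only views of positive probability.

We isolate what happens outside $W_p$ in an *outer game* with a parameter $e\in\{0,\dots,q\}$. The player sees its list and is interviewed. It then receives the chair's final message, computed from a report that is wrong on an independent uniform $e$-subset of $W_p$. It may probe outside $W_p$ at any time, and pays only for probes and errors outside $W_p$.

Let $\ell(e)$ be the optimal expected loss in this game. Let $\ell_\bot$ be the optimum when the prediction is always withheld. Complementing a report replaces $d$ by $T-d$, so $\ell(e)=\ell(q-e)$.

**Lemma 11.** *For every strategy and every view $\xi$:*

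1. *The expected loss given $\xi$ is at least $\mathrm{OPT}$.*
2. *Given $\xi$, the unprobed preferences in $W_p$ are independent fair bits.*
3. *Condition also on these bits, and suppose that the report has $e$ errors. In the chair's labels, the errors form a uniform $e$-subset of $W_p$, independent of $\omega$ and of the interview. The expected loss outside $W_p$ is at least $\ell(e)$. If the prediction is always withheld, it is at least $\ell_\bot$.*

*Proof.* Suppose that $\xi$ contains $k$ probes. For every $\omega$, exactly $q!\,(n-q)!\,2^{n-k}$ relabelings produce the list and the probe results in $\xi$. Hence $\xi$ is independent of $\omega$. Given both, the relabeling is uniform among those consistent with $\xi$. This proves part 2.

A player can reproduce this conditional distribution from scratch. It waits for its list and privately renames the objects so that the list matches the one in $\xi$. It then makes the probes of $\xi$, and privately swaps $0$ and $1$ wherever a result differs from $\xi$. Continuing as the given strategy does after $\xi$ yields a strategy whose expected loss equals the conditional loss. This proves part 1.

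After we condition on all preferences in $W_p$, the bijection between $W_p$ and its public names is still uniform. It is independent of $\omega$ and of the relabeling outside $W_p$. The interview depends neither on this bijection nor on the report, so the error set is as claimed. Applying the renaming argument outside $W_p$ turns the player's behavior there into a strategy for the outer game. This proves part 3. ∎

A player can always probe its whole list and report truthfully. It can also guess on its list and ignore the final message. Therefore
$$\mathrm{OPT}\le\min\{\,cq+\ell(0),\;q/2+\ell_\bot\,\}.\tag{4}$$

### 7.2 The Price of a Wrong Answer

Let $\theta=1-12/q$. The next lemma says that each wrong answer multiplies the value of the reward by at most $\theta$, up to a negligible term. It makes no assumption about the quality of the prediction.

**Lemma 12.** *For $0\le e\le q/2$,*
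$$\ell(e)\ge\theta^e\ell(0)+(1-\theta^e)\ell_\bot-1/n.$$
*For $q/10\le e\le9q/10$, the prediction is released with probability at most $n^{-10}$.*

*Proof.* By complementation, assume $e\le q/2$ in both statements. Fix $\omega$ and the interview. Let $d$ count the audit objects on which $u_p$ differs from $v(p)$, and let $d'$ count those on which it differs from the report. The distribution of $d'$ depends only on $d$ and $e$. We first show that
$$\mathbb E f(d')\le\theta^ef(d)+n^{-10}.\tag{5}$$

Replacing $(d,d')$ by $(T-d,T-d')$ if necessary, assume $d\le T/2$. For $o\in W_p$, set $x_o=1$ if $o$ is one of the $T-d$ agreeing audit objects, $x_o=-1$ if it is one of the other $d$, and $x_o=0$ otherwise. Then $d'-d$ is the sum of $x_o$ over a uniform $e$-subset of $W_p$. Its mean satisfies
$$\max\{d,\;eT/q\}\le\mathbb Ed'=d+\frac eq(T-2d)\le\frac T2 .$$
The numbers of errors on the two kinds of audit objects are hypergeometric, each with at most $T$ draws. By Theorem 4(2), $|d'-\mathbb Ed'|\le T/50$ except with probability $4e^{-T/5000}\le4n^{-20}$.

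Suppose first that $d\ge T/10$ or $e\ge q/10$. Outside the exceptional event, $0.08T\le d'\le0.52T$, so $f(d')\le e^{-0.03T}$. Hence $\mathbb Ef(d')\le n^{-10}$. This proves (5) in this case, and also the second statement of the lemma.

Now suppose that $d<T/10$. We have $f(d')\le e^{-\varphi(d')}+e^{-\varphi(T-d')}$. By the same concentration bound, the second term has expectation at most $n^{-10}$. Since $\varphi$ is convex, there is a slope $\alpha\in[48/T,1]$ with $\varphi(d')\ge\varphi(d)+\alpha(d'-d)$. Theorem 4(1) gives
$$\mathbb Ee^{-\varphi(d')}\le f(d)\Big(\frac1q\sum_{o\in W_p}e^{-\alpha x_o}\Big)^e .$$
Using $e^{-\alpha}\le1-\alpha/2$ and $e^\alpha\le1+2\alpha$, the average in parentheses is at most
$$1-\frac{(T-d)\alpha/2-2d\alpha}{q}\le1-\frac{\alpha T}{4q}\le\theta .$$
This completes the proof of (5).

We now simulate the final message for $e$ errors from the message for none. Toss an independent coin with heads probability $\theta^e$. On tails, output "withheld". On heads, obtain the message for an error-free report, and pass it on if it is "withheld". If it contains the prediction and $d$, output the prediction and the number $y$ with probability
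$$\frac{\Pr[d'=y\mid d]\,f(y)}{\max\{\theta^ef(d),\;\mathbb E[f(d')\mid d]\}},$$
and output "withheld" with the remaining probability.

By (5), the simulated message is within total variation distance $n^{-10}$ of the real one. Substituting it changes any expected loss by at most $2n^{-8}$. Given heads, the player is following some strategy for the outer game with no errors, and loses at least $\ell(0)$. Given tails, it loses at least $\ell_\bot$. ∎

### 7.3 Best Responses

**Theorem 13.** *Under every neutral belief and for every cost $c\ge1$, every strategy has expected loss at least*
$$\mathrm{OPT}+\tfrac14\Pr[\,p\text{ is neither diligent nor idle}\,].$$
*In particular, every best response is diligent or idle with probability one. Given any idle view, the expected loss is at least $n/2-q-1$.*

*Proof.* By Lemma 11(1), for the first statement it suffices to show that a view that is neither diligent nor idle has conditional loss at least $\mathrm{OPT}+1/4$. Fix a view in which $g$ objects of $W_p$ are unprobed. The number $Y$ of wrong answers on these objects is binomial with parameters $g$ and $1/2$.

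*Case 1: $g\ge q/4$.* Except with probability $2e^{-q/200}$, both $Y$ and $g-Y$ are at least $q/10$. By Lemma 12, the prediction is released with probability at most $2n^{-10}$. We may thus withhold it always, changing the expected loss by less than $1/n$.

The chair then tells $p$ nothing about its unprobed preferences in $W_p$. Each of them costs at least $1/2$ in expectation, whether it is later probed or guessed. The loss is at least
$$c(q-g)+g/2+\ell_\bot-1/n\;\ge\;(q/2+\ell_\bot)+(q-g)/2-1/n .$$
If the view is not idle, then $q-g\ge1$, and (4) gives the required bound.

Moreover, when the prediction is withheld, every object that is neither probed nor asked about in the interview remains a fair bit to $p$. The interview covers at most $2q$ objects. The loss is therefore at least $(n-2q)/2-1/n$, which proves the last statement of the theorem.

*Case 2: $g<q/4$.* Let $e$ be the total number of wrong answers, and put $\rho=\mathbb E\,\theta^{\min\{e,\,q-e\}}$. By Lemmas 11 and 12, the conditional loss is at least
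$$c(q-g)+\rho\,\ell(0)+(1-\rho)\ell_\bot-1/n .$$
By (4), $\mathrm{OPT}\le\rho(cq+\ell(0))+(1-\rho)(q/2+\ell_\bot)$. When we subtract, the unknown quantities $\ell(0)$ and $\ell_\bot$ cancel. Since $c\ge1$, the conditional loss exceeds $\mathrm{OPT}$ by at least
$$c\big((1-\rho)q/2-g\big)-1/n.\tag{6}$$

Complementing the report leaves $\rho$ unchanged, so assume that at most half of the probed objects are misreported.

If $g=0$ and the view is not diligent, then $1\le e\le q/2$. Hence $1-\rho\ge12/q$, and (6) exceeds $1/4$.

If $g\ge1$, then $e\ge Y$ and $q-e\ge(q-g)/2\ge Y$. Hence
$$\rho\le\mathbb E\theta^Y=(1-6/q)^g\le e^{-6g/q}\le1-3g/q .$$
The last step uses $e^{-6x}\le1-3x$ on $[0,1/4]$, which holds at both endpoints and so by convexity. Thus (6) is at least $g/2-1/n\ge1/4$. ∎

The theorem does not require truthful answers in the interview. Those answers affect only $p$ itself, so a best response may use them as it likes.

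Let $\delta=1/(8C_0)$, where $C_0$ is the constant of Theorem 10.

**Corollary 14.** *Suppose that a neutral belief gives probability at least $25c_pq/n$ to environments that contain a set $K$ of always diligent players with $D_p(K)\le\delta n$. Then every best response of $p$ is diligent with probability one.*

*Proof.* Since $q\le\delta n$, the recommended strategy makes at most $n/4$ expected errors in these environments. It makes at most $n/2+1$ in all others. Hence
$$\mathrm{OPT}\le4c_pq+n/2+1-25c_pq/4<n/2-q-1 .$$
By Lemma 11(1), every view of a best response has conditional loss exactly $\mathrm{OPT}$. Theorem 13 now rules out all views except diligent ones. ∎

### 7.4 Equilibria

We can now prove the main theorem. Fix any set of dishonest players, and let all others be selfish. A *neutral prior* is a relabeling-invariant distribution of the matrix together with the dishonest players' strategies. All players communicate only with the chair.

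**Theorem 15.** *ChairedScoring has the following properties.*

1. *Fix a neutral prior. Let $K$ be a set of selfish players such that $\Pr[D_p(K)\le\delta n]\ge25c_pq/n$ for every $p\in K$. Then there is an exact Nash equilibrium among the selfish players in which all of $K$ is diligent, and every selfish player $p$ has expected loss $O(\mathbb E\,D_p(K)+c_pB\log^9n)$.*

2. *Take any matrix and any strategies for the dishonest players, and apply a uniformly random relabeling to them. Let $R$ be the set of selfish players of cost at most $n/(25q)$. Then there is an exact Nash equilibrium in which every selfish player $p$ has expected loss*
$$O\big(D_p(R)+c_pB\log^9n\big).$$

*Proof.* For part 1, restrict the players of $K$ to strategies that are always diligent. The restricted game is finite. Every relabeling is a symmetry of it, because the prior is neutral and the chair applies its own uniform relabeling. By Nash's theorem [17, Theorem 2], every finite game has a mixed equilibrium that is invariant under all its symmetries. In such an equilibrium, every player's belief is neutral.

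By Corollary 14, the unrestricted best responses of each member of $K$ are diligent. Lifting the restriction therefore creates no profitable deviation, and we have an equilibrium of the full game. Each selfish player does at least as well as it would with the recommended strategy, so Theorem 10 bounds its loss.

For part 2, note that relabelings preserve distances. Let $K$ be the union of all subsets of $R$ that have at least $n/B$ members and diameter at most $\delta n$. This set satisfies the hypothesis of part 1, and we take the resulting equilibrium.

If $p\in R$ and $D_p(R)\le\delta n/2$, then the players of $R$ within distance $D_p(R)$ of $p$ form one of these subsets. Hence $D_p(K)=D_p(R)$, and part 1 gives the bound. For every other selfish player, $D_p(R)+c_pq=\Omega(n)$. Such a player loses at most $n/2$ in equilibrium, since it can always guess. ∎

## 8. CONCLUSION

With a trusted chair and neutral beliefs, selfish players can score objects in equilibrium almost as well as obedient players can in the worst case. The predictions themselves are a sufficient reward for the work, however many other players are dishonest.

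The most important remaining question concerns advance information. A reviewer who knows the authors' reputations, or who expects to dislike most papers, does not have a neutral belief. She may guess better than chance, or recognize which assignments are audits. Theorem 10 still applies to her, but Theorem 13 does not. Cheap signals are a known obstacle for peer prediction as well [11].

A second question is how much trust is needed. Claim 3 excludes protocols that publish every result, but it does not exclude subtler uses of a public board. Mediators can often be replaced by secure computation [1], although not in general when most players are dishonest. We have also considered only unilateral deviations. Two friends with a side channel could share one prediction and do only one assignment.

Finally, the chair enumerates tuples of ballots, which takes time $n^{O(\log^3n)}$. The incentive analysis does not depend on how a survey computes its predictions. A faster or cheaper survey that uses one reading list per player, followed by a short interview, could be substituted for ours.
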